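\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\DE}{\mathcal{D}(E)}
\newcommand{\Once}{\mathsf{O}}
\newcommand{\Hist}{\mathsf{H}}
\newcommand{\Since}{\mathbin{\mathsf{S}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sample and Hold: a Short Proof of Volterra Approximability for BB-STL at Bounded Amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sample and Hold}
\institute{}
\maketitle

\begin{abstract}
Why can a temporal logic monitor be approximated by a Volterra series?
Basnet and Abbas answered this question for Bounded-Bandwidth Signal Temporal Logic (BB-STL) by way of fading memory and the approximation theorem of Boyd and Chua.
We give a direct proof that uses neither.
Sampling and holding the measurements barely changes the robustness, and turns it into a Lipschitz function of finitely many numbers.
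A polynomial that approximates this function is already the desired series.
For every formula without the constant True, every tolerance and every amplitude bound, we obtain one finite Volterra series that is accurate at all times on all signals obeying that bound.
This gives the theorem of Basnet and Abbas, whose proof lets the series depend on both an amplitude bound and a slope bound, and it dispenses with the slope bound, smoothness and compact support.
We also show that the amplitude bound cannot in general be dropped.
\end{abstract}

\section{Introduction: The Step from Robustness Monitors to Volterra Series}
\label{sec:intro}

A robustness monitor turns an analog signal into another one, which records how well a temporal specification is being met.
The monitor is nonlinear, so it has no transfer function in the ordinary sense.
To study it in the frequency domain nonetheless, Basnet and Abbas~\cite{BA20} replace it by a Volterra series, whose kernels do have Fourier transforms.
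Their main theorem justifies this step: the robustness operator of a BB-STL formula in which True does not occur has finite Volterra approximations~\cite[Thm.~4]{BA20}.

Their proof has three lemmas.
The first argues that the monitor has fading memory, by carrying weight functions through each logical operation, with separate estimates for Once and Since.
The second restricts the monitor to classes of signals with bounded amplitude and slope.
The third applies the Boyd--Chua theorem~\cite{BC85} on each class, and assigns to every signal the series of the first class that contains it.
The Boyd--Chua theorem rests in turn on a compactness argument in a weighted function space and on the Stone--Weierstrass theorem.

This paper observes that the problem is finite-dimensional up to a small error.
The monitor reads its measurements over a bounded window, and it does not amplify errors in them.
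We may therefore replace the measurements by staircases with finitely many steps.
The robustness becomes a Lipschitz function of the step heights, and so is close to a polynomial in them.
Each height is the output of a linear filter, and a polynomial in such outputs is a Volterra series.
Since we discretize the measurements and leave the formula alone, no logical operation needs an argument of its own.

The paper provides:
\begin{itemize}
\item a proof of the approximation theorem from one short lemma and the Weierstrass theorem on a cube (Section~\ref{sec:main}). It needs only an amplitude bound on the signals. In particular the theorem holds without compact support, a requirement that~\cite{BA20} conjectured to be removable;
\item an explicit, though very large, approximating series with an error bound, for every formula without True, including those with Since (Section~\ref{sec:explicit}). This also proves the case of the Weierstrass theorem that we use;
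\item an example showing that a single finite series cannot in general serve all amplitudes (Section~\ref{sec:why}). The theorem of~\cite{BA20} must therefore be read, as in its original proof, with a series that depends on the amplitude.
\end{itemize}

\paragraph{Related Work.}
The closest work is~\cite{BA20}, which contains the only earlier proof of the theorem that we know.
It also uses delays followed by a polynomial, as a model to be fitted numerically to individual operations other than Since.
Here that structure is applied to the whole formula and supplies the proof itself.

The ingredients of our argument are classical.
Reducing a functional to finitely many variables and then applying the Weierstrass theorem is an idea that goes back to Fr\'echet~\cite{Fre10}.
In discrete time, delay lines with a polynomial read-out are treated in~\cite{BC85}, and with error bounds in~\cite{San98}.
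The polynomial of Section~\ref{sec:explicit} and its probabilistic analysis are due to Bernstein~\cite{Ber12}.

Signal Temporal Logic comes from~\cite{MN04}, and its robust semantics from~\cite{FP09,DM10}.
The use of robustness to pass between continuous and sampled signals is developed in~\cite{FP09}.
Lipschitz continuity of robustness is also known; see~\cite[Thm.~2.1]{Das26} for a statement covering continuous signals and the operations Eventually and Always.
Our Lemma~\ref{lem:lip} is a version of this fact that allows Since and discontinuous signals, and we prove it below.
One could use it merely to shorten the fading memory argument of~\cite{BA20}.
That route would still need the Boyd--Chua theorem, with its slope bound and its causality requirement.
Our point is that the lemma makes that theorem unnecessary.

\section{Preliminaries: Bounded-Bandwidth STL and Volterra Series}
\label{sec:prelim}

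\textit{Terminology.}
For a vector $v$, $|v|$ denotes the largest absolute value of its entries.
A \emph{signal} is a bounded measurable function $x:\reals\to\reals$.
We write $\|x\|=\sup_t|x(t)|$, and $B_M$ is the set of signals with $\|x\|\le M$.
Sums and differences of intervals are taken elementwise.

Two smaller signal classes appear in~\cite{BA20}.
The class $K_{M_1,M_2}$ consists of the $M_2$-Lipschitz members of $B_{M_1}$.
For a non-empty open interval $E\subseteq[0,\infty)$, the space $\DE$ consists of the smooth signals with compact support in $E$.

\subsection{Measurements}
Fix non-zero kernels $f_1,\dots,f_L\in L^1(\reals)$ with $\|f_k\|_1\le1$.
The \emph{measurement} of a signal $x$ is the function $y:\reals\to\reals^L$ given by
\begin{equation}
\label{eq:meas}
y_k(t)=\int_\reals f_k(\tau-t)\,x(\tau)\,d\tau .
\end{equation}
Put $\theta(\Delta)=\max_k\sup_{|r|\le\Delta}\|f_k(\cdot-r)-f_k\|_1$.
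Translation is continuous in $L^1$~\cite[Thm.~9.5]{Rud87}, that is, $\theta(\Delta)\to0$ as $\Delta\to0$.
Bounding $|x|$ by $M$ under the integral sign gives, for all $x\in B_M$,
\begin{equation}
\label{eq:mod}
|y(t)|\le M,\qquad |y(t)-y(t')|\le M\theta(\Delta)\quad\text{whenever } |t-t'|\le\Delta .
\end{equation}

\subsection{Formulas and their Robustness}
We write $\Once$, $\Hist$ and $\Since$ for Once, Historically and Since, and $p_k$ for the atom with kernel $f_k$.

\begin{definition}[BB-STL without True~\cite{BA20}]
\label{def:rob}
Formulas are generated by
\[
\varphi ::= p_k \mid \neg\varphi \mid \varphi_1\wedge\varphi_2 \mid \Once_I\varphi \mid \Hist_I\varphi \mid \varphi_1\Since_I\varphi_2 ,
\]
where $I\subset\reals$ is a non-empty compact interval.
For any bounded $y:\reals\to\reals^L$, define
\begin{align*}
R_{p_k}y(t)&=y_k(t),\\
R_{\neg\varphi}y(t)&=-R_\varphi y(t),\\
R_{\varphi_1\wedge\varphi_2}y(t)&=\min\{R_{\varphi_1}y(t),R_{\varphi_2}y(t)\},\\
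R_{\Once_I\varphi}y(t)&=\sup_{t'\in t-I}R_\varphi y(t'),\\
R_{\Hist_I\varphi}y(t)&=\inf_{t'\in t-I}R_\varphi y(t'),\\
R_{\varphi_1\Since_I\varphi_2}y(t)&=\sup_{t'\in t-I}\,\inf\Big(\{R_{\varphi_2}y(t')\}\cup\{R_{\varphi_1}y(t''):t'<t''\le t\}\Big).
\end{align*}
The \emph{robustness} of a signal $x$ is $\rho_\varphi(x)=R_\varphi y$, where $y$ is the measurement of $x$.
\end{definition}

This is the semantics of~\cite{BA20}, with extrema written as $\sup$ and $\inf$ because they need not be attained.
Disjunction is obtained by De Morgan's law.
We have separated the logic $R_\varphi$ from the measurement so that it can be applied to step functions.
All extrema above are taken over non-empty bounded sets, so $R_\varphi y$ is real-valued and bounded.
Every clause commutes with time shifts, hence
\begin{equation}
\label{eq:ti}
R_\varphi y(t)=R_\varphi\big(y(t+\cdot)\big)(0).
\end{equation}

\subsection{Volterra Series}
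A \emph{finite Volterra series} is an operator
\[
\Nc x(t)=h_0+\sum_{n=1}^N\int_{\reals^n}h_n(\tau_1,\dots,\tau_n)\,x(t-\tau_1)\cdots x(t-\tau_n)\,d\tau_1\cdots d\tau_n
\]
with $h_0\in\reals$ and $h_n\in L^1(\reals^n)$.
It is \emph{causal} if each $h_n$ vanishes outside $[0,\infty)^n$.
The Fourier transforms $H_n$ of the kernels $h_n$ are its Generalized Frequency Response Functions (GFRFs).

\section{Volterra Approximations of BB-STL Monitors}
\label{sec:volterra}

\subsection{Approximability by Sampling and Holding}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $\varphi$ be a BB-STL formula without True, let $M\ge0$ and let $\eps>0$.
There is a finite Volterra series $\Nc$ such that
\[
\|\rho_\varphi(x)-\Nc x\|<\eps\qquad\text{for all }x\in B_M .
\]
If all intervals of $\varphi$ lie in $[0,\infty)$ and all $f_k$ vanish on $(0,\infty)$, then $\Nc$ can be taken causal.
\end{theorem}

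The logic enters the proof through~\eqref{eq:ti} and a single lemma.
The \emph{reach} of a temporal operation with interval $I$ is the smallest interval containing $I$ and $0$.
The reach of $\neg$ and of $\wedge$ is $\{0\}$.
The \emph{window} $W_\varphi$ is the sum of the reaches of all operation occurrences in $\varphi$, with $W_{p_k}=\{0\}$.
It is a compact interval containing $0$.

\begin{lemma}
\label{lem:lip}
For all bounded $y,z:\reals\to\reals^L$ and all $t\in\reals$,
\[
|R_\varphi y(t)-R_\varphi z(t)|\le\sup_{s\in W_\varphi}|y(t-s)-z(t-s)| .
\]
\end{lemma}
\begin{proof}
We use induction on $\varphi$; the claim is clear for atoms.
Otherwise let $\eta$ be the right-hand side and $J$ the reach of the outermost operation.
The clause for $\varphi$ reads each immediate subformula $\psi$ only at times in $t-J$, and $J+W_\psi\subseteq W_\varphi$.
By induction, each value that it reads changes by at most $\eta$ when $y$ is replaced by $z$.
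The clause combines these values by negation, suprema and infima, each of which preserves that bound.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
\textbf{Sample.}
Choose $\Delta>0$ with $M\theta(\Delta)\le\eps/3$.
Partition $W_\varphi$ into non-empty intervals $W_1,\dots,W_m$ of length at most $\Delta$, and pick $s_j\in W_j$.
For $x\in B_M$ with measurement $y$, the vector of samples
\[
v(t)=\big(y(t-s_1),\dots,y(t-s_m)\big)
\]
lies in the cube $[-M,M]^{Lm}$, by~\eqref{eq:mod}.

\textbf{Hold.}
For $u=(u_1,\dots,u_m)\in(\reals^L)^m$, let $z_u$ be the step function equal to $u_j$ on $-W_j$ and to $0$ outside $-W_\varphi$.
Define $\Phi(u)=R_\varphi z_u(0)$.
By~\eqref{eq:mod}, the functions $y(t+\cdot)$ and $z_{v(t)}$ differ by at most $M\theta(\Delta)$ on $-W_\varphi$.
So~\eqref{eq:ti} and Lemma~\ref{lem:lip} give
\begin{equation}
\label{eq:hold}
|\rho_\varphi(x)(t)-\Phi(v(t))|\le M\theta(\Delta)\qquad\text{for all }x\in B_M,\ t\in\reals .
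\end{equation}

\textbf{Approximate.}
Lemma~\ref{lem:lip} also gives $|\Phi(u)-\Phi(u')|\le|u-u'|$.
By the Weierstrass theorem, a continuous function on a compact cube is a uniform limit of polynomials.
Take a polynomial $P$ with $|P-\Phi|\le\eps/3$ on $[-M,M]^{Lm}$, and set
\[
\Nc x(t)=P(v(t)).
\]
Then $\|\rho_\varphi(x)-\Nc x\|\le2\eps/3$ for all $x\in B_M$, by~\eqref{eq:hold}.

\textbf{Expand.}
The entry of $v(t)$ with index $a=(j,k)$ is
\[
y_k(t-s_j)=\int_\reals g_a(\tau)\,x(t-\tau)\,d\tau,\qquad\text{where } g_a(\tau)=f_k(s_j-\tau).
\]
By Fubini's theorem, the product of the entries with indices $a_1,\dots,a_n$ is the Volterra term with the integrable kernel $g_{a_1}(\tau_1)\cdots g_{a_n}(\tau_n)$.
Hence $\Nc$ is a finite Volterra series.
Under the additional hypotheses of the theorem we have $s_j\ge0$, so every $g_a$ vanishes for $\tau<0$ and $\Nc$ is causal.
\qed
\end{proof}

Theorem~\ref{thm:main} contains~\cite[Thm.~4]{BA20}.
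Because $K_{M_1,M_2}\subseteq B_{M_1}$, it gives a uniform approximation on every $K_{M_1,M_2}$, which is approximation in the sense of Boyd and Chua.
To cover all of $\DE$, the proof in~\cite{BA20} takes an ascending sequence $K_0\subseteq K_1\subseteq\cdots$ of such classes whose union contains $\DE$.
It concludes that there are finite Volterra series $\Nc_0,\Nc_1,\dots$ with
\begin{equation}
\label{eq:global}
\|\rho_\varphi(x)-\Nc_{\ell(x)}x\|<\eps\quad\text{for all }x\in\DE,\qquad\text{where }\ell(x)=\min\{\ell:x\in K_\ell\}.
\end{equation}
We obtain~\eqref{eq:global} by letting $\Nc_\ell$ be the series of Theorem~\ref{thm:main} for the amplitude bound of $K_\ell$.
This completes the proof of their result; the next two subsections are complements to it.

\subsection{Writing Down the Series and its GFRFs}
\label{sec:explicit}
Bernstein's construction~\cite{Ber12} can replace the appeal to the Weierstrass theorem.
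Let $M>0$ and $D=Lm$, number the scalar entries of $u\in[-M,M]^D$ by $a=1,\dots,D$, and fix an integer $d\ge1$.
Let $U$ be a random vector with independent entries, where $U_a$ is the average of $d$ independent variables with values $\pm M$ and mean $u_a$.
Then
\[
P_d(u):=\mathbb{E}\,\Phi(U)=\sum_{r\in\{0,\dots,d\}^D}\Phi\Big(\frac{2M}{d}\,r-M\mathbf{1}\Big)\prod_{a=1}^D\binom{d}{r_a}\Big(\frac{M+u_a}{2M}\Big)^{r_a}\Big(\frac{M-u_a}{2M}\Big)^{d-r_a}
\]
is a polynomial in $u$. Here $\mathbf{1}=(1,\dots,1)$.

\begin{proposition}
\label{prop:explicit}
In the setting of Theorem~\ref{thm:main} with $M>0$, the finite Volterra series $\Nc x(t)=P_d(v(t))$ satisfies
\[
\|\rho_\varphi(x)-\Nc x\|\le M\Big(\theta(\Delta)+\sqrt{D/d}\Big)\qquad\text{for all }x\in B_M .
\]
\end{proposition}
\begin{proof}
Since $\Phi$ is $1$-Lipschitz and $\operatorname{Var}U_a\le M^2/d$,
\[
|P_d(u)-\Phi(u)|\le\mathbb{E}|U-u|\le\Big(\sum_a\operatorname{Var}U_a\Big)^{1/2}\le M\sqrt{D/d}.
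\]
Now add~\eqref{eq:hold}.
\qed
\end{proof}

Write the degree-$n$ part of $P_d$ as $\sum c_{a_1\dots a_n}u_{a_1}\cdots u_{a_n}$.
Taking Fourier transforms of the product kernels in the main proof yields the GFRFs
\[
H_n(\omega_1,\dots,\omega_n)=\sum c_{a_1\dots a_n}\,G_{a_1}(\omega_1)\cdots G_{a_n}(\omega_n),\qquad G_{(j,k)}(\omega)=e^{-i\omega s_j}F_k(-\omega),
\]
where $F_k(\omega)=\int f_k(t)e^{-i\omega t}\,dt$.
The coefficients are determined by the values of the monitor on $(d+1)^D$ step functions, whether or not $\varphi$ contains Since.
This number is exponential in $D$, so we make no claim of efficiency.

\subsection{Why Must the Series Depend on the Amplitude?}
\label{sec:why}
The operator in~\eqref{eq:global} switches between series according to its input.
One might hope for a single finite series with uniformly small error on all of $\DE$, and the wording of~\cite[Thm.~4]{BA20} could be read as promising one.
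That stronger statement is false, even without temporal operations.

\begin{proposition}
\label{prop:no}
Let $\varphi=p_1\wedge\neg p_1$.
Every finite Volterra series $\Nc$ has $\sup_{x\in\DE}\|\rho_\varphi(x)-\Nc x\|=\infty$.
\end{proposition}
\begin{proof}
As $f_1\ne0$ in $L^1$, some smooth compactly supported $\chi$ has $\int f_1\chi\neq0$.
By a partition of unity we may assume that its support has diameter smaller than the length of $E$.
Choose $t$ such that $x=\chi(\cdot-t)$ belongs to $\DE$.
Then $b:=|y_1(t)|>0$, and $\rho_\varphi(\lambda x)(t)=-b|\lambda|$ for all real $\lambda$.

The function $q(\lambda)=\Nc(\lambda x)(t)$ is a polynomial.
Suppose that the error $q(\lambda)+b|\lambda|$ is bounded.
Then the polynomial $q(\lambda)+b\lambda$ is bounded for $\lambda>0$, so it equals a constant $c$.
For $\lambda<0$ the error is therefore $c-2b\lambda$, which is unbounded, a contradiction.
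\qed
\end{proof}

Both outputs in this proof are continuous in time, so the conclusion also holds for the essential supremum norm used in~\cite{BA20}.

\section{Conclusions}
\label{sec:conclusions}
On signals with a common amplitude bound, the robustness of a BB-STL formula without True is uniformly close to a Lipschitz function of finitely many delayed measurements.
Its approximability by Volterra series thus reduces to polynomial approximation on a cube.
The amplitude bound is necessary in general, while slope bounds, smoothness and compact support are not.
What the argument leaves open is how small the series can be made for a given formula and tolerance, which is the question that matters for filter design.

\end{document}
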